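# Factorize the Noise Again: Gaussian Limits of Iterated Conjugate Moment Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate moment factorization of Vesseron, Béthune and Cuturi writes a distribution as $\rho=\nabla w^*\sharp\, e^{-w}$ with $w$ convex. The noise $e^{-w}$ is itself a distribution, so it can be factorized in turn. We ask where repeated factorization leads.

Suppose that all potentials share a convex domain $\Omega\subset\mathbb R^d$, and let $\gamma$ be the standard Gaussian conditioned on $\Omega$. We prove that the successive noises $\rho_k$ converge to $\gamma$, whichever potential is selected at each step. When both divergences below are finite, the rate is universal:
$$\mathrm{TV}(\rho_k,\gamma)^2\le 0.956^{\,k-1}\sqrt{\mathrm{KL}(\rho\|\gamma)\,\mathrm{KL}(\gamma\|\rho)}.$$
This holds although one step contracts neither divergence by a uniform factor. If $\Omega$ is bounded and $\rho$ has support $\overline\Omega$, the square root can be replaced by $\mathrm{diam}(\Omega)^2/2$. In both cases $\mathrm{KL}(\gamma\|\rho_k)$ is eventually divided by at least $4-o(1)$ per step, which is optimal on $\mathbb R^d$. If moreover $\rho$ has a density, the composed gradients converge to an almost everywhere invertible map from $\rho$ to $\gamma$.

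## 1 Introduction

Most generative models fix a Gaussian noise and learn a map from that noise to the data. Moment measures (Cordero-Erausquin and Klartag, 2015; Santambrogio, 2016) let the data determine the noise as well. Vesseron et al. (2025) introduced the conjugate version $\rho=\nabla w^*\sharp\,\mathfrak P_w$, where $\mathfrak P_w\propto e^{-w}$ is called the Gibbs factor. They proved existence for densities with compact convex support and computed a solution for Gaussians. They also observed in examples that the factor adapts to the shape of $\rho$.

**The noise of the noise.** Sampling $\mathfrak P_w$ still requires a Langevin chain. One could instead factorize $\mathfrak P_w$, then factorize its factor, and so on. We call the resulting sequence a *tower*, and ask whether it has a limit. For classical moment measures it need not, since $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma^{-1})$ are factors of each other. Conjugate factors are produced by Schauder's theorem, which supplies neither uniqueness nor an energy. We show that conjugate towers nevertheless converge to a Gaussian, although no Gaussian enters their definition.

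**Related iterations.** The training algorithm of Vesseron et al. keeps $\rho$ fixed and seeks one potential, so it computes one level of a tower. Work on classical moment measures, such as Gaussian approximation (Fathi, 2019) and stability (Machado and Ramos, 2025; Bonnet and Rubinstein, 2026), also concerns a single factorization. Iterative Gaussianization goes back to Chen and Gopinath (2000).

The closest quantitative result we know is the logarithmic depth bound of Cheng et al. (2024) for flows built from the JKO scheme (Jordan et al., 1998). There the Gaussian is part of the objective, and each exact step contracts the Wasserstein distance to it by a fixed factor. Towers lack this property (§3.2), so a different argument is needed. To our knowledge they have not been studied.

**Our Contributions.** All results concern exact factorizations on a fixed convex domain.

- In §3.1 we show that a conjugate Gibbs factor of a density $\rho$ is at least as close to $\gamma$ as $\rho$ is, in every $f$-divergence. On $\mathbb R^d$, a centered factor at least halves $\mathrm{KL}(\gamma\|\cdot)$, and this is sharp.
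- In §3.3 we prove that every tower converges to $\gamma$. When both Kullback–Leibler divergences are finite, we obtain a dimension-free exponential rate, and an asymptotic rate that is optimal on $\mathbb R^d$.
- In §4 we deduce, under the same condition, that logarithmically many levels replace Langevin sampling by a draw from $\gamma$. We also show that the infinite tower is a normalizing flow.

## 2 Background

**Notation.** Fix a nonempty open convex set $\Omega\subset\mathbb R^d$, possibly $\mathbb R^d$ itself. Let $\gamma\propto 1_\Omega\, e^{-|x|^2/2}\,dx$ be the conditioned Gaussian. For a probability measure $\nu$, write
$$H(\nu)=\mathrm{KL}(\nu\|\gamma),\qquad R(\nu)=\mathrm{KL}(\gamma\|\nu),\qquad \mathrm{TV}(\nu,\gamma)=\sup_A|\nu(A)-\gamma(A)|.$$

**Conjugate Moment Measures.** A *potential on $\Omega$* is a lower semicontinuous convex function $w$ that is finite on $\Omega$, equals $+\infty$ outside $\overline\Omega$, and has $\int e^{-w}<\infty$. We fix its additive constant by writing
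$$w=\tfrac12|\cdot|^2+\phi,\qquad \mathfrak P_w=e^{-\phi}\gamma .$$
A log-concave density is bounded and has all moments, so $H(\mathfrak P_w)<\infty$.

We call $w$ a *conjugate moment potential* of $\rho$ if $w^*$ is finite on $\Omega$ and $\rho=\nabla w^*\sharp\,\mathfrak P_w$. Equivalently, there are $X\sim\rho$ and $Y\sim\mathfrak P_w$ with $Y\in\partial w(X)$ almost surely. For absolutely continuous $\rho$, this means that $\rho\ll\gamma$ and $\nabla w\sharp\rho=\mathfrak P_w$.

Theorem 1 of Vesseron et al. (2025), through its proof, provides such a potential on $\Omega$ when $\Omega$ is bounded and $\rho$ is absolutely continuous with support $\overline\Omega$.

**Functional Inequalities.** We use the entropy inequality
$$\int u\,d\nu\le \mathrm{KL}(\nu\|\sigma)+\ln\int e^u d\sigma. \tag{1}$$
Let $\sigma=e^{-V}dx$ be a probability measure on $\Omega$, and let $h$ be locally Lipschitz on $\Omega$. If $V-\frac b2|\cdot|^2$ is convex for some $b>0$, then (Bakry and Émery, 1985; Bobkov and Ledoux, 2000)
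$$\mathrm{Ent}_\sigma(h^2)\le \frac2b\int|\nabla h|^2d\sigma. \tag{2}$$
In particular, the largest $\lambda$ such that $\lambda\,\mathrm{Var}_\gamma(h)\le\int|\nabla h|^2d\gamma$ for all $h$ satisfies $\lambda\ge1$. On $\mathbb R^d$, $\lambda=1$.

If $V$ is convex and $h$ has median $0$ under $\sigma$, then for a universal $C$ (Kannan et al., 1995; Bobkov, 1999)
$$\int|h|\,d\sigma\le C\Big(\int|x|^2d\sigma\Big)^{1/2}\int|\nabla h|\,d\sigma. \tag{3}$$

## 3 From One Factorization to a *Tower*

### 3.1 What a Single Factorization Does

Let $w$ be differentiable at $x$ and put $y=\nabla w(x)=x+\nabla\phi(x)$. The convexity inequality $w(y)\ge w(x)+\langle y,y-x\rangle$ rearranges to
$$\phi(\nabla w(x))\ \ge\ \phi(x)+\tfrac12|\nabla\phi(x)|^2. \tag{4}$$
This is the basic inequality of difference-of-convex programming (Pham Dinh and Le Thi, 1997). Since $e^{-\phi}$ is the density of $\mathfrak P_w$ with respect to $\gamma$, it brings the Gaussian into the problem.

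**Proposition 1.** *Let $w$ be a conjugate moment potential on $\Omega$ of $\rho=f\gamma$, and write $\mu=\mathfrak P_w=g\gamma$.*

*(i) For every continuous convex $F:[0,\infty)\to\mathbb R$, we have $\int F(g)\,d\gamma\le\int F(f)\,d\gamma$.*

*(ii) $H(\rho)\ge H(\mu)+\mathrm{KL}(\rho\|\mu)+\frac12\int|\nabla\phi|^2d\rho$.*

*(iii) If $R(\rho)<\infty$ and $\nu=\nabla w\sharp\gamma$, then*
$$R(\rho)\ \ge\ \mathrm{KL}(\nu\|\mu)\ \ge\ R(\mu)+H(\nu)+\tfrac12\int|\nabla\phi|^2d\gamma .$$

*Proof.* (i) Let $s\ge0$ and $A=\{g>s\}$. By (4), $\nabla w(x)\in A$ implies $x\in A$, so $\mu(A)\le\rho(A)$. Hence
$$\int(g-s)_+d\gamma=\mu(A)-s\gamma(A)\le\rho(A)-s\gamma(A)\le\int(f-s)_+d\gamma .$$
Affine $F$ give equality. A general $F$ is an increasing limit of affine functions plus nonnegative combinations of the functions $(\cdot-s)_+$.

(ii) By (4), $\ln f=\ln\frac{d\rho}{d\mu}-\phi\ge\ln\frac{d\rho}{d\mu}-\phi\circ\nabla w+\frac12|\nabla\phi|^2$. Integrate against $\rho$.

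(iii) The first inequality is data processing under $\nabla w$. It gives $\nu\ll\gamma$. By (4), $\int\phi_-\,d\nu\le\int\phi_-\,d\gamma\le\int e^{-\phi}d\gamma=1$. We may therefore split $\mathrm{KL}(\nu\|\mu)=H(\nu)+\int\phi\circ\nabla w\,d\gamma$. Apply (4) and $\int\phi\,d\gamma=R(\mu)$. ∎

In particular $\mathrm{KL}(\rho\|\mathfrak P_w)\le\mathrm{KL}(\rho\|\gamma)$. The conjugate factor thus fits the data at least as well as $\gamma$ does, in line with the observations of Vesseron et al. A centered factor satisfies more.

**Proposition 2.** *In Proposition 1, suppose that $\Omega=\mathbb R^d$ and that $\mu$ has mean zero. Then $R(\mu)\le\frac12R(\rho)$. The constant $\frac12$ is optimal in every dimension.*

*Proof.* Assume $R(\rho)<\infty$. We combine (1) with the functional Santaló inequality, as in Fathi (2018). For centered $e^{-w}$, that inequality reads $\int e^{-w}\int e^{-w^*}\le(2\pi)^d$ (Artstein-Avidan et al., 2004).

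Here $\int e^{-w}=(2\pi)^{d/2}$, so $u=\frac12|\cdot|^2-w^*$ satisfies $\int e^ud\gamma\le1$. Since $u\circ\nabla w=\phi+\frac12|\nabla\phi|^2$, inequality (1) gives $H(\nu)\ge\int u\,d\nu\ge R(\mu)$. Now apply Proposition 1(iii).

For optimality take $d=1$ and, up to a constant, $w(x)=s^{-1}\ln\cosh x+x^2/(2s^2)$ with $s\to\infty$. Then $C_s=\int e^{-w}\asymp s$ and $s^{-1}\cosh^{-2}x\le w''(x)\le2/s$. The corresponding $\rho$ has density $C_s^{-1}e^{-w(w')}w''$. Hence $R(\mu)=\ln s+O(1)$ and $R(\rho)=2\ln s+O(1)$. In higher dimension, take products with standard Gaussians. ∎

### 3.2 Limitations of One-Step Bounds

By Proposition 2 of Vesseron et al. (2025), $\rho=\mathcal N(m,s^3)$ has the factor $\mu=\mathcal N\big(\frac m{1+s},s\big)$. As $m\to\infty$,
$$\frac{H(\mu)}{H(\rho)}\to\frac1{(1+s)^2},\qquad \frac{\mathcal W_2^2(\mu,\gamma)}{\mathcal W_2^2(\rho,\gamma)}\to\frac1{(1+s)^2},\qquad \frac{R(\mu)}{R(\rho)}\to\frac{s^2}{(1+s)^2}.$$
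Each limit can be arbitrarily close to $1$. However, the ratio for $\sqrt{HR}$ tends to $s/(1+s)^2\le\frac14$. This suggests following all the Rényi divergences between $H$ and $R$ at once.

### 3.3 The Gaussian Limit

A *tower on $\Omega$ over $\rho$* is a sequence $\rho_0=\rho$, $\rho_k=\mathfrak P_{w_k}$, in which $w_k$ is any conjugate moment potential of $\rho_{k-1}$ on $\Omega$. We write $\phi_k=w_k-\frac12|\cdot|^2$, $H_k=H(\rho_k)$ and $R_k=R(\rho_k)$. For $k\ge1$, $\rho_k$ is log-concave and equivalent to $\gamma$.

The following auxiliary fact, proved in Appendix D, supplies towers.

**Proposition 3.** *A tower on $\Omega$ exists over every $\rho$ equivalent to $\gamma$. If $\Omega$ is bounded, a tower with $\nabla w_1\in\overline\Omega$ a.e. on $\Omega$ exists over every probability measure on $\overline\Omega$.*

We can now answer the question of the introduction.

**Theorem 1.** *Let $\theta=2\sqrt{66}/17<0.956$. Every tower on $\Omega$ has the following properties.*

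*(a) $\mathrm{KL}(\rho_k\|\gamma)\to0$.*

*(b) For every $k\ge1$,*
$$\mathrm{TV}(\rho_k,\gamma)^2\le\theta^{k-1}\min\big(\sqrt{H_0R_0},\sqrt{H_1R_1}\big).$$

*(c) Suppose that $\Omega$ has diameter $D<\infty$ and that $\nabla w_1\in\overline\Omega$ a.e. on $\Omega$. The latter is automatic if $\rho$ has support $\overline\Omega$. Then $H_1+R_1\le D^2$, and so $\mathrm{TV}(\rho_k,\gamma)^2\le\theta^{k-1}D^2/2$.*

For a probability measure $\nu=f\gamma$ and $a,b>0$, define
$$L_\nu(a,b)=-(a+b)\ln\int f^{\frac a{a+b}}\,d\gamma\ \ge 0.$$
This function is $1$-homogeneous and encodes the Rényi divergences of all orders in $(0,1)$. The theorem rests on the following recursion.

**Proposition 4.** *Let $w$ be a conjugate moment potential on $\Omega$ of $\rho\ll\gamma$, and let $\mu=\mathfrak P_w$. Then $L_\mu\le L_\rho$. If $\rho$ is also log-concave and equivalent to $\gamma$, then*
$$L_\mu(a,b)\le L_\rho(pa,qb)+L_\rho(qa,pb),\qquad p=\tfrac6{17},\quad q=\tfrac{11}{17}. \tag{5}$$

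*Sketch of proof.* Inequality (4) shows that $L_\rho-L_\mu$ controls $\nabla\phi$ under a geometric mixture of $\rho$ and $\gamma$. This mixture is strongly log-concave, so (2) converts the control into exponential moments of $\phi$. Hölder's inequality then eliminates $\phi$, shifting the order once in each direction. Finally, the right side of (5) sends $\sqrt{ab}$ to $2\sqrt{pq}\sqrt{ab}=\theta\sqrt{ab}$, which yields Theorem 1. Full proofs are in Appendix A.

We do not claim that $\theta$ is optimal. Close to the limit, the tower converges faster.

**Theorem 2.** *Every tower on $\Omega$ with $R_1<\infty$ satisfies*
$$R_k\le\Big(\frac1{(1+\lambda)^2}+o(1)\Big)R_{k-1}\le\Big(\frac14+o(1)\Big)R_{k-1}\qquad(k\to\infty),$$
*where the $o(1)$ may depend on the tower.*

The proof is in Appendix B. The hypothesis holds in the setting of Theorem 1(c). By Proposition 1(iii), it also holds if $\rho\ll\gamma$ and $R_0<\infty$.

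On $\mathbb R^d$, the tower $\rho_k=\mathcal N(2^{-k}m,I_d)$ has $R_k=R_{k-1}/4$ and $\mathrm{TV}(\rho_k,\gamma)^2\sim4^{-k}|m|^2/(2\pi)$. So $\frac14$ is optimal in Theorem 2, and no $\theta<\frac14$ can work in Theorem 1.

## 4 Generating with a Tower

### 4.1 Sampling at Finite Depth

The map $G_k=\nabla w_1^*\circ\dots\circ\nabla w_k^*$ is defined $\gamma$-a.e. and pushes $\rho_k$ to $\rho$. Hence $\mathrm{TV}(G_k\sharp\gamma,\rho)\le\mathrm{TV}(\gamma,\rho_k)$. Since $1/\ln(1/\theta)<23$, Theorem 1 gives a bound on the depth.

**Corollary 1.** *Let $M<\infty$ bound $\sqrt{H_0R_0}$ or $\sqrt{H_1R_1}$, and let $0<\varepsilon^2\le M$. Then $\mathrm{TV}(G_k\sharp\gamma,\rho)\le\varepsilon$ whenever $k\ge1+23\ln(M/\varepsilon^2)$.*

**Data in a cube.** Let $\Omega=(0,1)^d$ and let $\rho$ be any probability measure on $[0,1]^d$. For the towers of the second part of Proposition 3, one can take $M=d/2$. The noise $\gamma$ then has independent coordinates.

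**Smoothed data.** Let $\Omega=\mathbb R^d$ and $\rho=\pi*\mathcal N(0,\delta^2I_d)$, where $\pi$ has second moment $m_2<\infty$. Convexity of KL gives
$$2\sqrt{H_0R_0}\le H_0+R_0\le\tfrac12(1+\delta^{-2})\,m_2+\tfrac d2(\delta-\delta^{-1})^2 .$$
The depth is again logarithmic in all parameters.

### 4.2 The Infinite Tower as a Normalizing Flow

Let $\rho$ be absolutely continuous, and put $S_k=\nabla w_k\circ\dots\circ\nabla w_1$. If $X_0\sim\rho$, then $X_k=S_k(X_0)$ has law $\rho_k$ and
$$X_k=X_{k-1}-\nabla\ln\frac{d\rho_k}{d\gamma}(X_{k-1}).$$
This is a unit step of the Ornstein–Uhlenbeck probability flow (Song et al., 2021), using the new density at the old position. The JKO step uses the new density at the new position, and the explicit scheme uses the old density at the old position. The next result, proved in Appendix C, gives a discrete counterpart of the heat flow map of Kim and Milman (2012).

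**Theorem 3.** *Consider a tower with $\rho$ absolutely continuous and $R_1<\infty$. Then $S_k$ converges $\rho$-a.e., and geometrically fast in $L^2(\rho)$, to a map $S$ with $S\sharp\rho=\gamma$. The map $S$ is injective on a set of full $\rho$-measure.*

## 5 Conclusion

Repeated conjugate moment factorization on a fixed convex domain converges to the Gaussian conditioned on that domain. When both Kullback–Leibler divergences are finite, the rate depends neither on the dimension nor on the selected potentials. The best constant in Theorem 1(b) lies between $1/4$ and $0.956$, and we have not determined it. We have also not addressed the cost of computing a level, or the effect of replacing exact potentials by trained networks.

## A Proof of Theorem 1

### A.1 An exponential moment bound

The following lemma is a variant of an inequality of Bobkov and Götze (1999). We prove it by Herbst's argument.

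**Lemma 1.** *Let $\sigma$ satisfy (2), let $u$ be locally Lipschitz on $\Omega$, and suppose that $\Delta=\ln\int e^{|\nabla u|^2/(2b)}d\sigma<\infty$. Then for $0<t<1$,*
$$\ln\int e^{tu}d\sigma+\ln\int e^{-tu}d\sigma\le\Delta\,t\ln\frac{1+t}{1-t}.$$

*Proof.* Truncating $u$ does not increase $\Delta$. By Fatou's lemma we may therefore assume that $u$ is bounded.

For $|s|<1$, let $\sigma_s\propto e^{su}\sigma$ and $K(s)=\mathrm{KL}(\sigma_s\|\sigma)<\infty$. By (2) and then (1),
$$K(s)\le s^2\int\frac{|\nabla u|^2}{2b}\,d\sigma_s\le s^2\big(K(s)+\Delta\big).$$
The function $\Theta(s)=s^{-1}\ln\int e^{su}d\sigma$ extends smoothly across $0$, and $\Theta'(s)=K(s)/s^2\le\Delta/(1-s^2)$. Integrate over $[-t,t]$ and multiply by $t$. ∎

### A.2 Proof of Proposition 4

By homogeneity assume $a+b=1$. Write $\rho=f\gamma$ and set
$$N=\int e^{-a\phi}d\gamma=e^{-L_\mu(a,b)},\qquad Z=\int f^ad\gamma=e^{-L_\rho(a,b)},\qquad\sigma=Z^{-1}f^a\gamma .$$

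**Step 1: dissipation.** Since $\nabla w\sharp\rho=\mu$, inequality (4) gives
$$N=\int e^{b\phi}d\mu\ \ge\int e^{b\phi+b|\nabla\phi|^2/2}f\,d\gamma. \tag{6}$$
Write $N=N^bN^a$. Use the definition of $N$ in the first factor and (6) in the second. In Hölder's inequality the terms in $\phi$ cancel, leaving
$$N\ge\int e^{ab|\nabla\phi|^2/2}f^a\,d\gamma=Z\int e^{ab|\nabla\phi|^2/2}d\sigma. \tag{7}$$
In particular $N\ge Z$, that is, $L_\mu\le L_\rho$.

**Step 2: concentration.** Now let $\rho$ be log-concave and equivalent to $\gamma$. On $\Omega$, the Lebesgue density of $\sigma$ is proportional to $\rho(x)^ae^{-b|x|^2/2}$. So $\sigma$ satisfies (2).

Take $u=ab\phi$. Since $a\le1$, we have $|\nabla u|^2/(2b)\le ab|\nabla\phi|^2/2$, and (7) gives $0\le\Delta\le\ln(N/Z)$. Choose $t=\frac56$, for which $t\ln\frac{1+t}{1-t}=\frac56\ln11<2$. By Lemma 1, the integrals $P_\pm=\int e^{\pm tab\phi}f^a\,d\gamma$ satisfy
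$$P_+P_-\le Z^2e^{2\Delta}\le N^2. \tag{8}$$

**Step 3: eliminating $\phi$.** Hölder's inequality and $N=\int e^{-a\phi}d\gamma$ give
$$P_+N^{tb}\ge\Big(\int f^{\frac a{1+tb}}d\gamma\Big)^{1+tb}=e^{-L_\rho(a,(1+t)b)}.$$
By (6), $N\ge\int e^{b\phi}f\,d\gamma$. So Hölder's inequality also gives
$$P_-N^{ta}\ge\Big(\int f^{\frac{(1+t)a}{1+ta}}d\gamma\Big)^{1+ta}=e^{-L_\rho((1+t)a,b)}.$$
Multiplying these two bounds and using (8), we obtain
$$(2+t)L_\mu(a,b)\le L_\rho(a,(1+t)b)+L_\rho((1+t)a,b).$$
Dividing by $2+t=\frac{17}6$ and using homogeneity yields (5). ∎

### A.3 Iterating the recursion

Inequality (5) applies to each step $\rho_k\to\rho_{k+1}$ with $k\ge1$. Since $p+q=1$ and $2\sqrt{pq}=\theta$, induction shows that, for $\epsilon,M\ge0$ and as functions of $(a,b)$,
$$L_{\rho_1}\le\epsilon(a+b)+M\sqrt{ab}\quad\Longrightarrow\quad L_{\rho_k}\le\epsilon(a+b)+\theta^{k-1}M\sqrt{ab}. \tag{9}$$
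Write $\rho_k=g_k\gamma$ and $\tau_k=\mathrm{TV}(\rho_k,\gamma)$. By Cauchy–Schwarz,
$$\tau_k^2\le1-\Big(\int\sqrt{g_k}\,d\gamma\Big)^2\le2L_{\rho_k}(\tfrac12,\tfrac12). \tag{10}$$

**Proof of (b).** Let $\nu\ll\gamma$. Jensen's inequality under $\gamma$ gives $L_\nu(a,b)\le aR(\nu)$. Under $\nu$ it gives $L_\nu(a,b)\le bH(\nu)$. Hence $L_\nu(a,b)\le\sqrt{ab\,H(\nu)R(\nu)}$.

If $H_0<\infty$, then $\rho_0\ll\gamma$ and $L_{\rho_1}\le L_{\rho_0}$. So (9) applies with $\epsilon=0$ and $M=\sqrt{H_jR_j}$, for each $j\in\{0,1\}$ for which this is finite. Conclude with (10).

**Proof of (a).** Since $g_1>0$ on $\Omega$, dominated convergence shows that $\alpha\mapsto L_{\rho_1}(\alpha,1-\alpha)$ is continuous and tends to $0$ at both ends of $(0,1)$. Thus for every $\epsilon>0$, the hypothesis of (9) holds for some finite $M$. By (10), $\limsup\tau_k^2\le2\epsilon$. Hence $\tau_k\to0$.

To pass to KL, put $E_k(s)=\int(g_k-s)_+d\gamma$ for $s\ge1$. On the one hand, $E_k(s)\le E_k(1)=\tau_k$. On the other hand, Proposition 1(i) gives
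$$E_k(s)\le E_1(s)\le\rho_1(g_1>s)\le C(1+\ln s)^{-4}.$$
The last bound holds because $\ln g_1\le C+|x|^2/2$ and $\rho_1$ has all moments.

Now use the identity $g\ln_+g=(g-1)_++\int_1^\infty(g-s)_+\frac{ds}s$ and the geometric mean of the two bounds on $E_k(s)$. This gives
$$H_k\le\tau_k+\sqrt{C\tau_k}\int_1^\infty\frac{ds}{s(1+\ln s)^2}\le C'\sqrt{\tau_k}, \tag{11}$$
with $C'$ independent of $k$.

**Proof of (c).** We have $|\nabla\phi_1(x)|=|\nabla w_1(x)-x|\le D$ a.e. on $\Omega$. So the oscillation of $\phi_1$ on $\Omega$ is at most $D^2$, and
$$2\sqrt{H_1R_1}\le H_1+R_1=\int\phi_1\,d\gamma-\int\phi_1\,d\rho_1\le D^2 .$$
Finally, the set $\{x\in\Omega:\partial w_1(x)\cap\overline\Omega=\emptyset\}$ is $\rho$-null. It is also open, because $\partial w_1$ is locally bounded on $\Omega$ and has closed graph. It is therefore empty when $\rho$ has support $\overline\Omega$. ∎

## B Proof of Theorem 2

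Let $I_k=\int|\nabla\phi_k|^2d\gamma$. For $k\ge2$, Proposition 1(iii) gives
$$R_k+\tfrac12I_k\le R_{k-1}. \tag{12}$$
We may assume that every $R_k$ is positive, since otherwise the sequence is eventually zero.

By (12), $I_k\to0$, so Poincaré's inequality gives $\phi_k-R_k\to0$ in $L^2(\gamma)$. By Theorem 1(a), $\phi_k\to0$ in $\gamma$-probability. Hence $R_k\to0$.

**Step 1: rescaling.** Put $\epsilon_k=\sqrt{R_{k-1}}$ and $u_k=\phi_k/\epsilon_k$. Then $\int|\nabla u_k|^2d\gamma\le2$ and $0\le\int u_k\,d\gamma\le\epsilon_k$. So $(u_k)$ is bounded in $W^{1,2}(\gamma)$, and $(u_k^2)$ is uniformly integrable by (2).

Pass to a subsequence along which $R_k/R_{k-1}$ tends to its upper limit. Apply Rellich's theorem on compact subsets of $\Omega$. Along a further subsequence, $u_k\to u$ weakly in $W^{1,2}(\gamma)$, a.e., and strongly in $L^2(\gamma)$. Moreover $\int u\,d\gamma=0$.

**Step 2: the ratio converges to $\frac12\int u^2d\gamma$.** Uniform integrability gives $\gamma(|\phi_k|\ge1)=o(\epsilon_k^2)$. Since $\rho_k\to\gamma$ in total variation, the function $h_k=\min(1,(-1-\phi_k)_+)$ has median $0$ under $\rho_k$ for large $k$. The second moments of $\rho_k$ are bounded, by (1) and $H_k\le H_1$. Thus (3) and Cauchy–Schwarz give
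$$\rho_k(\phi_k<-2)\le C\int_{\{-2\le\phi_k\le-1\}}|\nabla\phi_k|e^{-\phi_k}d\gamma\le Ce^2\sqrt{I_k\,\gamma(|\phi_k|\ge1)}=o(\epsilon_k^2). \tag{13}$$

The functions $r_k=(e^{-\phi_k}-1+\phi_k)/\epsilon_k^2$ are nonnegative, have $\gamma$-integral $R_k/R_{k-1}$, and converge a.e. to $u^2/2$. On $\{\phi_k\ge-2\}$ we have $r_k\le e^2u_k^2/2$. On the complement, $r_k\le e^{-\phi_k}/\epsilon_k^2$, and the integral there tends to $0$ by (13). Vitali's theorem gives
$$R_k/R_{k-1}\to\tfrac12\int u^2d\gamma. \tag{14}$$

**Step 3: bounding $u$.** Let $\eta\in C_c^\infty(\mathbb R^d)$ and $\nu_k=\nabla w_k\sharp\gamma$. By Proposition 1(iii) and (1),
$$\epsilon_k^2\ge\epsilon_k\int\eta\,d\nu_k-\ln\int e^{\epsilon_k\eta}d\rho_k .$$
We have $\nabla w_k(x)=x+\epsilon_k\nabla u_k(x)$ and $e^{-\phi_k}=1-\epsilon_ku_k+\epsilon_k^2r_k$. Taylor expansion therefore yields
$$\int\eta\,d\nu_k=\int\eta\,d\gamma+\epsilon_k\int\langle\nabla\eta,\nabla u\rangle d\gamma+o(\epsilon_k),$$
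$$\ln\int e^{\epsilon_k\eta}d\rho_k=\epsilon_k\int\eta\,d\gamma-\epsilon_k^2\int\eta u\,d\gamma+\tfrac12\epsilon_k^2\,\mathrm{Var}_\gamma(\eta)+o(\epsilon_k^2).$$
Consequently
$$1\ge\int\langle\nabla\eta,\nabla u\rangle d\gamma+\int\eta u\,d\gamma-\tfrac12\mathrm{Var}_\gamma(\eta).$$
Since $\Omega$ is convex, restrictions of such $\eta$ are dense in $W^{1,2}(\gamma)$. We may thus take $\eta=(1+\lambda)u$. Poincaré's inequality then gives $1\ge\frac12(1+\lambda)^2\int u^2d\gamma$. Together with (14), this proves the theorem. ∎

## C Proof of Theorem 3

**Convergence.** Proposition 1(ii) gives $\|S_{k+1}-S_k\|_{L^2(\rho)}^2\le2H_k$. This decays geometrically by Theorem 1(b) and (11). So $S_k$ converges a.e. and in $L^2(\rho)$ to a map $S$, and $S\sharp\rho=\lim\rho_k=\gamma$.

**Local estimates.** Fix $z\in\Omega$ and write $B_r=B(z,r)$. We claim that for some ball $B$ centered at $z$, the functions $\phi_k$ are eventually $C^2$ on $B$, and $\delta_k=\sup_B\|\nabla^2\phi_k\|$ decays geometrically.

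By Poincaré's inequality and (12), $\|\phi_k\|^2_{L^2(\gamma)}\le R_k^2+2R_{k-1}$. This decays geometrically by Theorem 2. Convexity then implies that $w_k\to\frac12|\cdot|^2$ and $\partial w_k\to\mathrm{id}$ locally uniformly on $\Omega$.

Choose $r$ with $\overline{B_{2r}}\subset\Omega$. For large $k$, the sets $\partial w_k(B_{2r})$ lie in a fixed compact subset of $\Omega$. Let $(X,Y)$ be the pair coupling $\rho_{k-1}$ and $\rho_k$, and put $c=\int_\Omega e^{-|x|^2/2}dx$. For Borel $E\subset B_{2r}$,
$$|\partial w_k(E)|=c\,\mathbb E\big[1_E(X)e^{w_k(Y)}\big]=\int_Eh_k\,dx,\qquad h_k:=\exp(w_k\circ\nabla w_k-w_{k-1}).$$
So $\det\nabla^2w_k=h_k$ on $B_{2r}$ in the Alexandrov sense, and $h_k\to1$ uniformly.

We use the following interior estimates (Caffarelli, 1990, 1991). Let $U$ be open and convex, with $B_{r/2}\subset U\subset B_{3r/2}$. Let $v$ be a convex Alexandrov solution of $\det\nabla^2v=h\in[\frac12,2]$ in $U$ that vanishes on $\partial U$. Then $v$ has interior $C^{1,\beta}$ bounds for some $\beta\in(0,1)$. If $h\in C^\beta(U)$, it also has interior $C^{2,\beta}$ bounds. The bounds depend only on $d$, $r$, the distance to $\partial U$ and, in the second case, $\|h\|_{C^\beta}$.

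Apply the first estimate to $v=w_k-\frac12|z|^2-\langle z,\cdot-z\rangle-\frac12r^2$ on $U=\{v<0\}$, which is admissible for large $k$. It shows that the $h_k$ are uniformly Hölder on $B_{3r/8}$. The second estimate, with $r/4$ in place of $r$, then bounds $\phi_k$ in $C^{2,\beta}(B_{r/16})$. Interpolating this bound with the geometric $L^2$ decay proves the claim.

**Injectivity.** For $\rho$-a.e. $x$, the orbit $S_k(x)$ is defined, converges to a point of $\Omega$, and satisfies $G_k(S_k(x))=x$ for all $k$. Suppose that two such points $x\ne x'$ have the same limit $z$. Then $S_k(x)\ne S_k(x')$ for every $k$. For large $k$, both orbits lie in $B$ and $\delta_k<1$, so
$$|S_k(x)-S_k(x')|\ge(1-\delta_k)\,|S_{k-1}(x)-S_{k-1}(x')| .$$
Since $\sum\delta_k<\infty$, these distances stay bounded away from zero. This is a contradiction. ∎

## D Proof of Proposition 3

Every Gibbs factor is equivalent to $\gamma$, so it suffices to construct one potential in each case.

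**The case $\rho=f\gamma$ with $f>0$.** For large $n$, condition $\rho$ and $\gamma$ on $\Omega_n=\Omega\cap B(0,n)$. This gives $\rho^n=c_nf\gamma^n$ with $c_n\to1$. The theorem of Vesseron et al. provides a potential $w^n$ of $\rho^n$ on $\Omega_n$, with factor $g^n\gamma^n$.

Apply Proposition 1(i) on $\Omega_n$. The choice $F=(\cdot-s)_+$ shows that the functions $g^n1_{\Omega_n}$ are uniformly $\gamma$-integrable. The choice $F=(2s-\cdot)_+$ gives
$$\gamma^n(g^n<s)\le2\gamma^n(c_nf<2s),$$
which tends to $0$ with $s$, uniformly in $n$. So the convex functions $w^n=\frac12|\cdot|^2-\ln g^n$ are bounded in measure on compact subsets of $\Omega$.

They are then locally uniformly bounded. Indeed, every small ball contains, for each large $n$, a point where $|w^n|$ is bounded independently of $n$. Choosing $d+1$ such balls around a given point yields an upper bound near that point. Convexity then yields a lower bound.

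A subsequence therefore converges locally uniformly on $\Omega$ to a convex function $w$, and $\nabla w^n\to\nabla w$ a.e. Extend $w$ by lower semicontinuity to $\overline\Omega$, and by $+\infty$ elsewhere. By Vitali's theorem, $g^n\gamma^n\to\mathfrak P_w$ in total variation. Passing to the limit in $\nabla w^n\sharp\rho^n=g^n\gamma^n$ gives $\nabla w\sharp\rho=\mathfrak P_w$.

**The case of bounded $\Omega$.** Approximate $\rho$ weakly by absolutely continuous measures $\rho^n$ with support $\overline\Omega$. By the end of §A.3, their potentials $w^n$ have gradients in $\overline\Omega$, so they are uniformly Lipschitz on $\overline\Omega$.

Along a subsequence, $w^n\to w$ uniformly on $\overline\Omega$, with $\nabla w\in\overline\Omega$ a.e. Then $(w^n)^*\to w^*$ uniformly. Along a further subsequence, the couplings $\pi^n$ of $\rho^n$ and $\mathfrak P_{w^n}$ converge weakly to a coupling $\pi$ of $\rho$ and $\mathfrak P_w$. The identity
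$$\int\big(w^n(x)+(w^n)^*(y)-\langle x,y\rangle\big)\,d\pi^n=0$$
passes to the limit. Hence $y\in\partial w(x)$ for $\pi$-a.e. $(x,y)$. ∎
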